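# Smooth Return Distributions from Discrete Noise in Distributional LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional linear quadratic regulator (LQR) evaluates a feedback gain through the law of its discounted cost. Existing results on the density of this law, and on its approximation, start from a disturbance that already has a density. In this paper, we ask whether the closed loop can create a density by itself, for example from coin flips. We show that it can, unless the gain is deadbeat. For arbitrary i.i.d. disturbances with finite variance, and in every dimension, the characteristic function of the return decays polynomially, with an exponent at least of order $1/(1-\gamma)$ as the discount factor $\gamma$ tends to one. The return therefore has a $C^r$ density for *every* $\gamma$ close enough to one. This order of smoothness is optimal for finitely supported disturbances. We deduce a geometric truncation bound that needs no noise density, and we find the exact threshold $\gamma=1/2$ for absolute continuity in a family of scalar systems. Finally, we prove a local limit theorem and show that the Conditional Value at Risk (CVaR) is a smooth function of the gain.

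## 1. Introduction

Distributional reinforcement learning studies the whole law of the discounted return (Bellemare et al., 2017). For LQR, Wang et al. (2023) expressed the return as a quadratic form in infinitely many disturbances. They bounded the error in the cumulative distribution function (CDF) caused by keeping only $N$ disturbances by $C\gamma^N$, and used the truncation to optimise CVaR. Their formula holds for any i.i.d. noise. Their error bound assumes a bounded noise density, and they left the relaxation of this assumption open.

The assumption excludes quantised disturbances, switching loads, and noise that enters through fewer channels than there are states. Removing it is delicate. If a scalar gain places the closed-loop pole at zero and the noise is uniform on $\{0,1\}$, the return is an affine image of the Bernoulli convolution $\sum_k\pm\gamma^k$. The regularity of that law depends on the arithmetic of $\gamma$, and it is singular at $\gamma=(\sqrt5-1)/2$ (Erdős, 1939).

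One might expect a general gain to be harder still. We show that, for $\gamma$ near one, the arithmetic difficulty occurs only for deadbeat gains. Any other gain couples disturbances at arbitrarily long lags. At every frequency, some lags then have just the right coupling strength to cause cancellation. The paper makes the following contributions.

1. For non-deadbeat gains, we bound the characteristic function of the return by that of a chi-square law whose number of degrees of freedom is of order $1/(1-\gamma)$ (Theorem 1). This gives smooth densities for all $\gamma$ near one. Neither the order nor the condition on the gain can be improved in general (Theorem 2).
2. In the same regime, we prove the truncation bound $C\gamma^N$ assuming only second moments. For atomic noise, it fails when $\gamma$ is small (Theorem 3).
3. For the scalar example of Wang et al. (2023), driven by fair signs, the return is singular for every $\gamma<1/2$ and absolutely continuous for every $\gamma>1/2$ (Theorem 4).
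4. We prove a local limit theorem as $\gamma\to1$, and use it to show that CVaR is $C^r$ in the gain (Theorem 5).

**Related Work:** The closest works are Wang et al. (2023) and its extension (Wang et al., 2024), whose CDF bounds assume a bounded noise density. Teng et al. (2025) describe the truncated return for Gaussian and log-concave noise, and Teng et al. (2026) compute the variance of the return. Herry et al. (2023) obtain regularity of quadratic forms through a differential calculus in the noise variables. These results do not give densities under discrete noise.

Absolute continuity of Bernoulli convolutions is known for almost every $\gamma>1/2$ (Solomyak, 1995), and under arithmetic conditions on $\gamma$ (Varjú, 2019; Kittle and Kogler, 2026). Lindenstrauss and Varjú (2016) obtain smooth self-similar measures for all contraction ratios near one, in dimension at least three, from a spectral gap for the rotations.

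Discounted sums also appear as fibre measures of solenoidal attractors. Tsujii (2001) and Avila et al. (2006) obtain densities for the associated invariant measures under transversality. Leclerc and Ren (2026) obtain Fourier decay with some positive exponent without it. In these works the driving map is an expanding map of the circle, whereas Theorem 1 allows the stationary law of the state to have arbitrarily small dimension. Algom et al. (2026) prove absolute continuity for projections of strongly irreducible planar self-affine measures under a dimension condition. The affine recursion behind the LQR return is triangular, and hence reducible.

Our main proof starts from the Weyl-type symmetrisation of Götze (1979). The principle that non-vanishing mixed differences force cancellation is familiar from Dolgopyat (1998). What we add is a frequency-dependent pairing of disturbances that makes their coupling matrix almost triangular. The proof of Theorem 4 is different: it combines ideas of Tsujii (2001) and Algom et al. (2026) with a theorem of Shmerkin (2019).

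## 2. Problem Statement

We study the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=Kx_t,\qquad x_0=x\in\mathbb R^n .$$
The disturbances $w_t$ are i.i.d. with law $\mathcal D$, and $\mathbb E\|w_t\|^2<\infty$. Throughout, $K$ is stabilizing, meaning that $A_K=A+BK$ has spectral radius less than one. Matrix norms are spectral norms.

### 2.1 Distributional LQR

Let $Q,R$ be positive definite, $Q_K=Q+K^\top RK$, and $\gamma\in(0,1)$. The random return is $G^K(x)=\sum_{t\ge0}\gamma^tx_t^\top Q_Kx_t$. The matrix
$$P=\sum_{t\ge0}\gamma^t(A_K^t)^\top Q_KA_K^t$$
solves $P=Q_K+\gamma A_K^\top PA_K$. Telescoping $\gamma^tx_t^\top Px_t$ gives the formula of Wang et al. (2023) in the form
$$G^K(x)=x^\top Px+\sum_{k\ge0}\gamma^{k+1}\zeta_k,\qquad \zeta_k=w_k^\top Pw_k+2w_k^\top PA_Kx_k, \tag{1}$$
where $x_k=A_K^kx+\sum_{\tau<k}A_K^{k-1-\tau}w_\tau$. The series converges absolutely almost surely. The truncated return $G_N^K(x)$ keeps the terms with $k<N$.

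We write $G$ and $G_N$ when no confusion can arise, and denote their CDFs by $F$ and $F_N$. We put $\varphi_x(\xi)=\mathbb E e^{\mathrm i\xi G^K(x)}$.

### 2.2 Deadbeat Gains

Let $W$ be the span of the differences of points in the support of $\mathcal D$, and let $\Pi$ be the orthogonal projection onto $W$. We call $K$ *deadbeat* if $A_K^nW=\{0\}$, so that every random fluctuation is erased in finite time.

If $W=\mathbb R^n$, this means that $A_K$ is nilpotent. If $A$ is invertible and the noise is not deterministic, the optimal gain is never deadbeat, since its closed-loop matrix is $(I+\gamma BR^{-1}B^\top P)^{-1}A$.

The vector $(I-\Pi)w_k$ is deterministic. Hence, up to terms that involve a single disturbance, the interaction of $w_k$ and $w_\tau$ in (1), for $\tau<k$, is
$$2\gamma^{k+1}w_k^\top M_{k-\tau}w_\tau,\qquad M_j=\Pi PA_K^j\Pi. \tag{2}$$
Define
$$\mu_j=\max_{i\ge j}\|M_i\|,\qquad \kappa=\mu_n .$$
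These quantities also make sense at $\gamma=1$. The next lemma collects what we need about them.

**Lemma 1.**

(a) *There are $\rho\in(0,1)$ and $\Lambda\ge1$, depending only on $A_K$, such that*
$$\mu_{j+s}\le\Lambda\rho^s\mu_j,\qquad \mu_j\le\Lambda\mu_{j+1}\qquad(j\ge n,\ s\ge0). \tag{3}$$

(b) *If $K$ is not deadbeat, then $\kappa>0$ for all but finitely many $\gamma\in(0,1]$. If also $W=\mathbb R^n$, then $\kappa>0$ for all $\gamma$.*

(c) *If $W=\mathbb R^n$, then $\rho$, $\Lambda$ and a positive lower bound for $\kappa$ can be chosen uniformly over $\gamma$ and over any compact set of stabilizing non-deadbeat gains.*

**Proof.** (a) Take $\rho<1$ larger than the spectral radius. By Cayley–Hamilton, $A_K^s=\sum_{i<n}c_{s,i}A_K^i$, where the $c_{s,i}$ are entries of the $s$-th power of the companion matrix. Thus $\sum_i|c_{s,i}|=O(\rho^s)$, which gives the first inequality.

Write the characteristic polynomial as $z^d\chi(z)$ with $\chi(0)\ne0$. For $j\ge n$ we have $A_K^j\chi(A_K)=0$. So $A_K^j$ is a linear combination of $A_K^{j+1},\dots,A_K^{j+n}$, with coefficients independent of $j$. This gives the second inequality.

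(b) Each $M_j$ is a power series in $\gamma$ with radius of convergence greater than one. If $\kappa$ has infinitely many zeros in $(0,1]$, then $M_j\equiv0$ for all $j\ge n$. The coefficient of $\gamma^n$ gives $(A_K^nu)^\top Q_KA_K^iu=0$ for all $u\in W$ and $i\ge2n$. Iterating the relation in (a) expresses $A_K^n$ through powers $A_K^i$ with $i\geq 2n$. Hence $(A_K^nu)^\top Q_KA_K^nu=0$, and $K$ is deadbeat.

If $W=\mathbb R^n$, then $\kappa\ge\lambda_{\min}(Q)\|A_K^n\|$.

(c) On the compact set, $\|M_j\|$ is uniformly comparable to $\|A_K^j\|$, and $\|A_K^s\|=O(\rho^s)$ uniformly for some $\rho<1$. Only the second inequality in (3) remains.

Near any given gain, choose a fixed circle $|z|=\varrho>0$ that misses the spectrum, with $\varrho$ below the spectral radius. The mean of $(zI-A_K)^{-1}(z^{j+1}I-A_K^{j+1})$ over this circle is $A_K^j$. Since $\varrho^{j+1}\le\|A_K^{j+1}\|$, we get
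$$\|A_K^j\|\le2\max_{|z|=\varrho}\|(zI-A_K)^{-1}\|\;\|A_K^{j+1}\|.$$
Compactness completes the proof. ∎

## 3. Main Results

### 3.1 Fourier Decay of the Return Distribution

Define
$$h(\gamma)=\frac1{\log(1/\gamma)}-\frac1{\log(1/(\gamma\rho))}.$$
This function is positive, and $h(\gamma)\sim1/(1-\gamma)$ as $\gamma\to1$.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\mathcal D,n,\Lambda,\rho$, with the following property. If $\kappa>0$, then for all $x\in\mathbb R^n$ and $\xi\in\mathbb R$,*
$$|\varphi_x(\xi)|\le C\,\bigl(1+4\gamma^2\kappa^2\xi^2\bigr)^{-\beta/2},\qquad \beta:=c\,h(\gamma). \tag{4}$$

**Proof.** Choose $L>0$ so large that $\nu=\mathcal D(\,\cdot\mid\|w\|\le L)$ is defined and the differences of points in its support span $W$. Put $p_0=\mathbb P(\|w\|\le L)$.

Let $Z$ be the difference of two independent samples from $\nu$. Then $\|Z\|\le2L$, and there is $\sigma\in(0,2L]$ such that $\mathbb E(u^\top Z)^2\ge\sigma^2\|u\|^2$ for all $u\in W$. Set
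$$b=\frac1{8L^2},\qquad \epsilon=\frac{\sigma^2}{32L^2}<1,\qquad c_0=\frac{\sigma^4}{128}.$$

*Step 1: almost triangular phases.* Let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be independent with law $\nu$, and let
$$\Theta=\sum_{i,j}X_i^\top H_{ij}Y_j+\Theta_1(X)+\Theta_2(Y),$$
where $\Theta_1,\Theta_2$ are real measurable functions and $H_{ij}=\Pi H_{ij}\Pi$. Suppose that
$$\|H_{ii}\|\le b,\qquad \sum_{j>i}\|H_{ij}\|\le\epsilon\|H_{ii}\|\qquad\text{for all } i. \tag{5}$$
No bound is imposed on the entries with $j<i$. We claim that
$$|\mathbb Ee^{\mathrm i\Theta}|\le\prod_i\bigl(1-c_0\|H_{ii}\|^2\bigr). \tag{6}$$

Let $\hat\nu$ be the characteristic function of $\nu$, let $Y'$ be an independent copy of $Y$, and put $Z_j=Y_j-Y_j'$. By Cauchy–Schwarz,
$$|\mathbb Ee^{\mathrm i\Theta}|^2\le\mathbb E_X|\mathbb E_Ye^{\mathrm i\Theta}|^2\le\mathbb E\prod_i\Bigl|\hat\nu\Bigl(\sum_jH_{ij}Z_j\Bigr)\Bigr|. \tag{7}$$

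Define $d(u)\ge0$ by
$$d(u)^2=1-|\hat\nu(u)|^2=\mathbb E(1-\cos u^\top Z)=\tfrac12\mathbb E|1-e^{\mathrm iu^\top Z}|^2 .$$
The function $d$ is even and subadditive, and $d(u)\le2L\|u\|$. Moreover, $d(u)^2\ge\sigma^2\|u\|^2/4$ whenever $u\in W$ and $\|u\|\le1/(2L)$.

Write $v_i=\sum_{j\le i}H_{ij}Z_j$ and $e_i=\sum_{j>i}H_{ij}Z_j$. Using $|\hat\nu|\le1-d^2/2$, the inequality $d(v+e)^2\ge d(v)^2/2-d(e)^2$, and (5), we obtain
$$|\hat\nu(v_i+e_i)|\le1-\tfrac14d(v_i)^2+c_0\|H_{ii}\|^2. \tag{8}$$
For any fixed $u$, and an independent copy $Z'$ of $Z$, subadditivity gives
$$\mathbb E\,d(u+H_{ii}Z)^2\ge\tfrac14\mathbb E\,d\bigl(H_{ii}(Z-Z')\bigr)^2\ge\frac{\sigma^2}{16}\mathbb E\|H_{ii}(Z-Z')\|^2\ge\frac{\sigma^4}{8}\|H_{ii}\|^2 .$$

The right side of (8) is nonnegative and depends only on $Z_1,\dots,Z_i$. By the last display, its mean over $Z_i$ is at most $1-3c_0\|H_{ii}\|^2$. We insert (8) into (7), integrate over $Z_m,Z_{m-1},\dots,Z_1$ in turn, and take square roots. This proves (6).

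*Step 2: pairing the disturbances.* Fix $\xi\ne0$ and put $T=2\gamma\kappa|\xi|$. By (2), the matrix that couples $w_k$ and $w_{k-j}$ in $\xi G$ has norm $T\gamma^k\|M_j\|/\kappa$. Fix an integer $\ell\ge2$ with $\Lambda\rho^\ell/(1-\rho^\ell)\le\epsilon$.

Let $j_0(k)$ be the least $j\ge n$ with $T\gamma^k\mu_j/\kappa\le b$. Let $j(k)$ be the least $j\ge j_0(k)$ with $\|M_j\|=\mu_j$. Then $\mu_{j(k)}=\mu_{j_0(k)}$. By (3), we have $0<\mu_{j+\ell}<\mu_j$ for $j\geq n$, so $j(k)<j_0(k)+\ell$. Both $j_0(k)$ and $j(k)$ are non-increasing in $k$.

Put $b_k=T\gamma^k\mu_{j(k)}/\kappa$. If $j_0(k)=n$, then $b_k=T\gamma^k$. Otherwise, minimality of $j_0(k)$ and (3) give $b_k\ge b/\Lambda$. Therefore
$$\min\{T\gamma^k,\,b/\Lambda\}\le b_k\le b. \tag{9}$$

We pair $k$ with $\tau(k)=k-j(k)$. To ensure that this index is nonnegative, choose an integer $C_1\ge n+\ell$ with $\Lambda\rho^{C_1-\ell-n}\le b$, and set
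$$s_0=\frac{\max\{\log T,0\}}{\log(1/(\gamma\rho))},\qquad k_*=\lceil s_0\rceil+C_1 .$$
For $k\ge k_*$, (3) gives
$$T\gamma^k\mu_{k-\ell}/\kappa\le\Lambda\rho^{-\ell-n}\,T(\gamma\rho)^k\le b .$$
Hence $j_0(k)\le k-\ell$ and $0\le\tau(k)<k$. Monotonicity of $j(k)$ also gives $\tau(k')-\tau(k)\ge k'-k$ for $k'>k$.

Given $m$, choose $k_1,\dots,k_m$ successively, and write $\tau_i=\tau(k_i)$. We require that
$$k_i-k_*-(m-i)(\ell+1)\in\{0,1\},\qquad k_i\notin\{\tau_1,\dots,\tau_{i-1}\}.$$
Both $(k_i)$ and $(\tau_i)$ then decrease by at least $\ell\ge2$ at each step. So at most one of the two candidates for $k_i$ is forbidden, and the choice is always possible. Since $\tau_j<k_j\le k_i$ for $j\ge i$, all $2m$ indices are distinct.

Take $X_i=w_{k_i}$ and $Y_j=w_{\tau_j}$, and let $H_{ij}$ be their coupling matrix in $\xi G$. Then $\|H_{ii}\|=b_{k_i}$. For $s\ge1$, the lag $k_i-\tau_{i+s}$ is at least $j(k_i)+s\ell$. By (3), $\|H_{i,i+s}\|\le\Lambda\rho^{s\ell}b_{k_i}$. Thus (5) holds for these pairs, and for every subfamily of them.

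*Step 3: conditioning.* Let $\eta_k=\mathbf 1\{\|w_k\|\le L\}$, and let $\mathcal F$ be generated by the variables $(1-\eta_k)w_k$, $k\ge0$. The sequence $\eta$ is $\mathcal F$-measurable. Given $\mathcal F$, the disturbances with $\eta_k=1$ are independent with law $\nu$.

Keep the pairs with $\eta_{k_i}\eta_{\tau_i}=1$, condition on all other disturbances, and apply (6). This gives
$$\bigl|\mathbb E[e^{\mathrm i\xi G}\mid\mathcal F]\bigr|\le\Psi_\xi(\eta):=\prod_{i=1}^m\bigl(1-c_0\eta_{k_i}\eta_{\tau_i}b_{k_i}^2\bigr). \tag{10}$$
Since the indices are distinct, $\mathbb E\Psi_\xi\le\exp(-c_0p_0^2\sum_ib_{k_i}^2)$.

The function $\omega(s)=T^2\gamma^{2s}/(1+T^2\gamma^{2s})$ is decreasing and bounded by one. By (9), $b_k^2\ge\min\{1,b/\Lambda\}^2\omega(k)$. Comparison with an integral shows that, for large $m$,
$$(\ell+1)\sum_{i=1}^m\omega(k_i)\ge\int_{s_0}^\infty\omega(s)\,ds-C_1-3=\frac{\log(1+T^2\gamma^{2s_0})}{2\log(1/\gamma)}-C_1-3 .$$
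Let $\vartheta=\log\rho/\log(\gamma\rho)\in(0,1)$. Then $T\gamma^{s_0}$ equals $T$ for $T\le1$, and $T^\vartheta$ for $T>1$. In both cases, $1+T^2\gamma^{2s_0}\ge(1+T^2)^\vartheta$. Since $\vartheta/\log(1/\gamma)=h(\gamma)$, we conclude that
$$\mathbb E\Psi_\xi\le C(1+T^2)^{-c\,h(\gamma)/2},\qquad c=\frac{c_0\,p_0^2\min\{1,b/\Lambda\}^2}{\ell+1}. \tag{11}$$
Taking expectations in (10) proves (4). ∎

**Remark 1.** The right side of (4) is $C$ times the modulus of the characteristic function of $\gamma\kappa\chi^2_\beta$. The proof makes no use of the arithmetic of $\gamma$, of $A_K$, or of the support of $\mathcal D$.

### 3.2 Smoothness of the Return Distribution

We now turn (4) into a density, and show why the hypotheses are needed.

**Theorem 2.**

(a) *Suppose that $K$ is not deadbeat. For each integer $r\ge0$, there are $\gamma_r<1$ and $C_r$ such that, for every $\gamma\in(\gamma_r,1)$ and every $x$, the return has a density $f\in C^r(\mathbb R)$ with*
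$$\|f^{(r)}\|_\infty\le C_r\bigl(\sqrt{1-\gamma}/\kappa\bigr)^{r+1}. \tag{12}$$
*More generally, a $C^r$ density exists whenever $\kappa>0$ and $r+1<\beta$.*

(b) *Suppose that $\mathcal D$ consists of $q$ atoms, the smallest of mass $p_{\min}$. If $\gamma<1/q$, the return is singular. If it has a density in $C^r(\mathbb R)$, then*
$$r+1<\log(1/p_{\min})\big/\log(1/\gamma).$$

(c) *In the setting of (b), suppose that $A,B,Q,R,K$ and the atoms have rational entries, and that $K$ is deadbeat. Then there is an $x$ such that, for every integer $m>q$ and $\gamma=1/m$, $\varphi_x(\xi)$ does not tend to zero as $\xi\to\infty$.*

**Proof.** (a) By Lemma 1(b), $\kappa>0$ for all $\gamma<1$ close enough to one. For $0<s<\beta$,
$$\int_{\mathbb R}|\xi|^{s-1}(1+4\gamma^2\kappa^2\xi^2)^{-\beta/2}\,d\xi=(2\gamma\kappa)^{-s}\,\mathrm B\Bigl(\frac s2,\frac{\beta-s}2\Bigr). \tag{13}$$
The beta function here is $O_s(\beta^{-s/2})$ as $\beta\to\infty$. Fourier inversion with $s=r+1$ proves both claims.

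(b) The noise is bounded, so $|G-G_N|\le C'\gamma^N$ for every disturbance sequence. The support of $G$ is therefore covered by $q^N$ intervals of length $2C'\gamma^N$. It is a null set if $q\gamma<1$.

The return is a continuous function on the compact space of disturbance sequences, so it attains a minimum $z_0$. Following a minimising sequence for $N$ steps gives $F(z_0+2C'\gamma^N)\ge p_{\min}^N$. If $f\in C^r$, then $F\in C^{r+1}$ and $F$ vanishes to the left of $z_0$. Thus $F(z_0+s)=o(s^{r+1})$, which forces $p_{\min}<\gamma^{r+1}$.

(c) Fix an atom $w_*$ and take $x=(I-A_K)^{-1}w_*$. Then
$$x_k=x+\sum_{j<\min\{k,n\}}A_K^j(w_{k-1-j}-w_*).$$
The matrix $P$ is rational. So there is a positive integer $D$ such that $D\zeta_k\in\mathbb Z$ for all $k$.

For $N\ge n$, the law of $V_N=D\sum_{k\ge0}m^{-k-1}\zeta_{N+k}$ does not depend on $N$. For every $l$, its support is covered by $q^{n+l}$ intervals of length $O(m^{-l})$. This law is singular, so it is not uniform modulo one. Hence $\mathbb Ee^{2\pi\mathrm ijV_n}\ne0$ for some integer $j\ge1$. By (1),
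$$|\varphi_x(2\pi jDm^N)|=|\mathbb Ee^{2\pi\mathrm ijV_n}|\qquad\text{for all }N\ge n .\qquad∎$$

**Remark 2.** For finitely supported noise and a non-deadbeat gain, (a) and (b) show that the density has $\Theta(1/(1-\gamma))$ continuous derivatives as $\gamma\to1$. For rational data, Theorem 1 and (c) give a dichotomy: $K$ is deadbeat if and only if Fourier decay fails, at some initial state, for infinitely many discount factors.

### 3.3 Approximation of the Return Distribution without a Noise Density

For discrete noise, $G_N$ has no density. Moreover, $G_N$ and $G-G_N$ are in general dependent through $x_N$, so their laws cannot simply be convolved. The conditional estimate (10) deals with both difficulties.

**Theorem 3.** *Suppose that $\kappa>0$. For every $s\in(0,1]$ with $s<\beta$, there is $C'$, independent of $x$ and $N$, such that*
$$\sup_z|F(z)-F_N(z)|\le C'(1+\|x\|)^s\gamma^{sN}.$$
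*If $\gamma$ is close enough to one, then*
$$\sup_z|F(z)-F_N(z)|\le\frac{C''(1+\|x\|)}{\kappa\sqrt{1-\gamma}}\,\gamma^N,$$
*where $C''$ is also independent of $\gamma$. On the other hand, if $\mathcal D$ has an atom of mass $p_*$, the error is at least $p_*^N/2$. In particular, the rate $\gamma^N$ fails for $\gamma<p_*$.*

**Proof.** Put $\bar w_k=\max\{L,\|w_k\|\}$ and $\bar x_k=\|A_K^k\|\|x\|+\sum_{\tau<k}\|A_K^{k-1-\tau}\|\bar w_\tau$. These variables are $\mathcal F$-measurable, and
$$|G-G_N|\le U:=\|P\|\sum_{k\ge N}\gamma^{k+1}\bigl(\bar w_k^2+2\|A_K\|\bar w_k\bar x_k\bigr).$$
The conditional moment $\mathbb E[\bar w_k^2\mid\eta]$ takes at most two values, which are finite and independent of $k$. By Cauchy–Schwarz and stability,
$$\mathbb E[U\mid\eta]\le u_N:=C_2(1+\|x\|)\gamma^N/(1-\gamma),$$
with $C_2$ independent of $\gamma$, $x$ and $N$.

If exactly one of $G\le z$ and $G_N\le z$ holds, then $|G-z|\le U$. Esseen's inequality (Esseen, 1966) states that, for every random variable $V$ and every $\delta>0$,
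$$\mathbb P(|V-z|\le\delta)\le C_3\,\delta\int_{|\xi|\le1/\delta}|\mathbb Ee^{\mathrm i\xi V}|\,d\xi ,$$
where $C_3$ is absolute. Apply it conditionally on $\mathcal F$ with $\delta=U$. On the range of integration, $U\le U^s|\xi|^{s-1}$. Therefore
$$|F(z)-F_N(z)|\le C_3\int_{\mathbb R}|\xi|^{s-1}\,\mathbb E\Bigl[U^s\bigl|\mathbb E[e^{\mathrm i\xi G}\mid\mathcal F]\bigr|\Bigr]\,d\xi .$$
The bound $\Psi_\xi$ in (10) depends only on $\eta$. By Jensen's inequality, the expectation in the integrand is thus at most $u_N^s\,\mathbb E\Psi_\xi$. Both upper bounds now follow from (11) and (13).

Finally, $G_N$ has an atom of mass at least $p_*^N$, while $F$ is continuous by Theorem 1. This gives the lower bound. ∎

### 3.4 Exact Threshold for a Scalar System

The constant $c$ in Theorem 1 is conservative. When the stationary law of the state has full dimension, a different argument can locate the threshold exactly. Wang et al. (2023) use $A=B=Q=R=1$ and $K=-0.4684$, so that $A_K=0.5316$. All parts of the next theorem apply to this system once its noise is replaced by fair signs.

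**Theorem 4.** *Let $n=1$, let $w_t=\pm1$ with equal probabilities, and let $a=A_K$ be rational with $1/2<a\le2^{-1/2}$. For every $x$, the return is singular if $\gamma<1/2$ and absolutely continuous if $\gamma>1/2$. If $a\le2^{-5/6}$ and $\gamma>2^{-1/3}$, its density is continuous.*

**Proof.** Singularity follows from Theorem 2(b). Let $\gamma>1/2$ and $\lambda=\gamma a$. Choose $m\in\{1,2\}$ and $\theta\in(0,3)$ such that
$$\lambda^m\le\tfrac12,\qquad \gamma^{1+\theta}>2^{-1/m}. \tag{14}$$
This is possible with $m=1$ if $\gamma\le2^{-1/2}$, and with $m=2$ otherwise. Under the hypotheses of the last claim we can take $\theta>2$, using $m=1$ if $\gamma\le2^{-1/6}$ and $m=2$ otherwise.

We use the following result of Shmerkin (2019, Theorem 6.2). If $a>1/2$ and the sums $\sum_{k<N}\pm a^k$ are exponentially separated, then for each $s<1$ the law of $\sum_{k\ge0}\pm a^k$ gives every interval $J$ mass at most $C_s|J|^s$. Separation holds for rational $a$, because a nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$. For initial states in a bounded set, it follows that
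$$\mathbb P(x_N\in J)\le C_s(|J|+a^N)^s . \tag{15}$$
Below, constants may depend on the system, $\gamma$, $\theta$ and $x$.

*Step 1: averaging over the initial state.* Let $I$ be the interval centred at zero with radius $|x|+2+1/(1-a)$. Take a smooth function $g$ with $\mathbf 1_I\le g\le\mathbf 1_{2I}$. Define
$$\mathcal E_T(y)=\int_{T/2\le|\xi|\le2T}|\varphi_y(\xi)|^2\,d\xi,\qquad e(T)=\int g(y)\,\mathcal E_T(y)\,dy .$$
We show that $e(T)=O(T^{-\theta})$.

By (1), $G^K(y)=Py^2+Sy+S_0$, where $S=2P\sum_k\lambda^{k+1}w_k$ and $S_0$ does not depend on $y$. Conditioning on the first $l$ signs $u\in\{\pm1\}^l$ gives
$$\varphi_y=2^{-l}\sum_u\varphi_{y,u},\qquad|\varphi_{y,u}(\xi)|=|\varphi_{a^ly+c_u}(\gamma^l\xi)|,\qquad c_u=\sum_{k<l}a^{l-1-k}u_k .$$

Call $u$ and $v$ *close* if $|\sum_{k<l}\lambda^k(u_k-v_k)|\le3\lambda^l/(1-\lambda)$. If we fix the signs $v_k$ with $m\nmid k$, the remaining choices give $2\lambda^l$-separated sums, since $\lambda^m\le1/2$. So each $u$ is close to at most $C2^{l-l/m}$ words.

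Expand $|\varphi_y|^2$ as a sum over pairs $(u,v)$. If $u$ and $v$ are not close, the corresponding slopes $S$ differ by at least $2P\lambda^{l+1}/(1-\lambda)$, whatever the later signs. Since $\hat g$ decays rapidly, these pairs contribute $O_l(T^{-3})$ to $e(T)$.

For close pairs, use $2|\varphi_{y,u}\varphi_{y,v}|\le|\varphi_{y,u}|^2+|\varphi_{y,v}|^2$ and substitute $z=a^ly+c_u$. Their contribution is at most
$$C2^{-l/m}(\gamma a)^{-l}\int\mathcal E_{\gamma^lT}(z)\Bigl[2^{-l}\sum_ug\bigl((z-c_u)/a^l\bigr)\Bigr]dz .$$
The bracket is at most $C_sa^{ls}$ by (15), and it vanishes outside $I$ when $l$ is large. Hence
$$e(T)\le C_s\bigl(2^{1/m}\gamma a^{1-s}\bigr)^{-l}e(\gamma^lT)+O_l(T^{-3}).$$
By (14), we can fix $s$ near one, and then $l$ large, so that the first coefficient is at most $\gamma^{l\theta}/2$. For $T\ge1$ this gives $T^\theta e(T)\le\frac12(\gamma^lT)^\theta e(\gamma^lT)+C$. Since $e$ is bounded on $(0,1]$, iteration yields $e(T)=O(T^{-\theta})$.

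*Step 2: continuity of the density.* The slope $S$ is bounded, so $y\mapsto\mathcal E_T(y)$ has Fourier support in $[-CT,CT]$. Also, $0\le\mathcal E_T\le3T$. Convolution with a reproducing Schwartz kernel at scale $1/T$ gives
$$\mathcal E_T(x)\le CT\,e(T)+O(T^{-2})=O(T^{1-\theta}).$$
By Cauchy–Schwarz, the integral of $|\varphi_x|$ over $T/2\le|\xi|\le2T$ is $O(T^{1-\theta/2})$. If $\theta>2$, then $\varphi_x$ is integrable and the return has a continuous density.

*Step 3: absolute continuity.* We use the $L^1$ renormalisation of Algom et al. (2026). Let $\psi$ be a Schwartz function with $\hat\psi$ supported in $1/2\le|\xi|\le2$, and with $\sum_{j\in\mathbb Z}\hat\psi(2^{-j}\xi)=1$ for $\xi\ne0$. Let $\mathcal J_T(y)$ be the $L^1$ norm of the convolution of $T\psi(T\,\cdot)$ with the law of $G^K(y)$.

For $T\geq1$, the function $\mathcal J_T$ is uniformly bounded. It is $CT$-Lipschitz on $I$, as one sees by using the same disturbances for two initial states. The returns from $I$ are uniformly bounded, so Cauchy–Schwarz and Plancherel give $\mathcal J_T\le C(\mathcal E_T^{1/2}+T^{-2})$ on $I$. With $\delta=T^{-\theta/4}$, Step 1 yields $\int_I\mathcal J_T^2\le C\delta^4$.

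Divide $I$ into equal cells of length comparable to $\delta/T$, short enough that $\mathcal J_T$ varies by at most $\delta/2$ on each. At most $C\delta T$ cells contain a point where $\mathcal J_T>\delta$. The trajectory from $x$ stays in $I$. If $a^N\le T^{-2}$, then (15), with $s$ close enough to one, gives
$$\mathbb E\,\mathcal J_T(x_N)\le\delta+C\delta T(\delta/T)^s\le C\delta .$$
Conditioning on the first $N$ signs and rescaling, we obtain
$$\mathcal J_{\gamma^{-N}T}(x)\le\mathbb E\,\mathcal J_T(x_N)\le CT^{-\theta/4}.$$
For large $j$, take the least $N$ with $(a\gamma^2)^N\le4^{-j}$, and put $T=\gamma^N2^j$. Then $a^N\le T^{-2}$, and $T$ is comparable to $2^{j\log a/\log(a\gamma^2)}$. So $\sum_{j\ge0}\mathcal J_{2^j}(x)<\infty$. The Littlewood–Paley series of the law of $G^K(x)$ converges in $L^1$, and the law is absolutely continuous. ∎

**Remark 3.** The experiments of Wang et al. (2023) use $\gamma=0.6$, $0.8$ and $0.85$. With fair signs as noise, the return has a density in all three cases, and a continuous density in the last two.

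## 4. Application to Risk-Averse LQR

Fix $x$ and a risk level $\alpha\in(0,1)$. Let $z_\alpha(K)$ be the $(1-\alpha)$-quantile of $G^K(x)$, and consider the CVaR objective
$$\mathcal C(K)=\mathbb E\bigl[G^K(x)\mid G^K(x)>z_\alpha(K)\bigr].$$
The conditional-expectation formula for its gradient is known under regularity assumptions on the loss distribution (Hong and Liu, 2009). We show that, in LQR, the formula and higher-order smoothness hold without any regularity of the noise.

**Theorem 5.** *Suppose that $W=\mathbb R^n$ and that $\mathcal D$ has finite moments of all orders. Let $\mathcal K$ be a compact set of stabilizing non-deadbeat gains, and let $r\ge1$.*

(a) *As $\gamma\to1$, the density of $(G-\mathbb EG)/\sqrt{\operatorname{Var}G}$ and its first $r$ derivatives converge to those of the standard normal law, uniformly on $\mathbb R$ and over $K\in\mathcal K$.*

(b) *For every $\gamma$ close enough to one, $z_\alpha$ and $\mathcal C$ are $C^r$ on a neighbourhood of $\mathcal K$, and*
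$$\nabla\mathcal C(K)=\mathbb E\bigl[\nabla_KG^K(x)\mid G^K(x)>z_\alpha(K)\bigr].$$

**Proof.** Replace $\mathcal K$ by a compact neighbourhood with the same properties. By Lemma 1(c), the bounds (4) and (12) are uniform on it, and $\kappa$ is bounded below.

(a) Let $\psi$ be a quadratic polynomial with bounded coefficients, and let $\lambda\in(0,1)$. The value function $V(y)=\mathbb E[\sum_t\lambda^t\psi(x_t)\mid x_0=y]$ is a quadratic polynomial. By stability, its non-constant coefficients are bounded uniformly in $\lambda$ and $K$. The Bellman equation gives
$$\sum_t\lambda^t\psi(x_t)-V(x)=\sum_k\lambda^{k+1}\Delta_k,\qquad\Delta_k=V(x_{k+1})-\mathbb E[V(x_{k+1})\mid x_k]. \tag{16}$$
The martingale differences $\Delta_k$ have uniformly bounded fourth moments. So the sum in (16) has variance $O(1/(1-\lambda))$.

Apply this with $\psi(y)=y^\top Q_Ky$ and $\lambda=\gamma$. We get $v:=\operatorname{Var}G=O(1/(1-\gamma))$. Chebyshev's inequality gives $3/4\le4\sqrt v\,\|f\|_\infty$. By (12), $v$ is therefore comparable to $1/(1-\gamma)$.

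For fixed $w_k$, the difference $\Delta_k$ is affine in $x_k$. Hence $\mathbb E[\Delta_k^2\mid x_k]$ is a quadratic polynomial in $x_k$ with bounded coefficients. A second application of (16), with $\lambda=\gamma^2$, shows that
$$\Sigma=\sum_k\gamma^{2k+2}\,\mathbb E[\Delta_k^2\mid x_k]$$
has variance $O(v)$. Its mean is $v$.

The martingale inequality of Heyde and Brown (1970) bounds the sup distance between the standardised CDF and the normal CDF by an absolute constant times
$$\Bigl(v^{-2}\sum_k\gamma^{4k+4}\,\mathbb E\Delta_k^4+v^{-2}\operatorname{Var}\Sigma\Bigr)^{1/5}=O(v^{-1/5}).$$
Here we apply the inequality to partial sums and pass to the limit. By (12), each fixed derivative of the standardised CDF stays bounded as $\gamma\to1$. The Landau–Kolmogorov interpolation inequality then upgrades uniform convergence to convergence of derivatives.

(b) Fix $\gamma$ so close to one that $\beta>2r+2$ and, by (a), $f(z_\alpha(K))>0$ for all $K\in\mathcal K$.

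The derivatives of $A_K^t$ of order $j$ in $K$ are $O((1+t)^j\rho^t)$. Each derivative of $G^K(x)$ is therefore dominated on $\mathcal K$ by a random variable with all moments finite. It follows that $\|\varphi_x(\xi)\|_{C^j}=O((1+|\xi|)^j)$, where the norm is taken in the variable $K$ on a ball contained in $\mathcal K$. Combining this with (4) by interpolation gives
$$\|\varphi_x(\xi)\|_{C^j}\le C\|\varphi_x(\xi)\|_{C^0}^{1/2}\|\varphi_x(\xi)\|_{C^{2j}}^{1/2}\le C(1+|\xi|)^{j-\beta/2}.$$
By Fourier inversion, $f$ is jointly $C^r$ in $(z,K)$. Since $G\ge0$, the same holds for $F(z)=\int_0^zf$ and for
$$\Gamma(z,K)=z+\frac1\alpha\mathbb E(G-z)_+=z+\frac1\alpha\Bigl(\mathbb EG-z+\int_0^zF\Bigr).$$
The implicit function theorem, applied to $F(z)=1-\alpha$, shows that $z_\alpha$ is $C^r$. Hence so is $\mathcal C(K)=\Gamma(z_\alpha(K),K)$.

Finally, $\partial_z\Gamma=0$ at $z=z_\alpha(K)$. Since $G$ has no atoms, dominated convergence gives $\nabla_K\Gamma=\alpha^{-1}\mathbb E[\nabla_KG\,\mathbf 1\{G>z\}]$. This proves the gradient formula. ∎

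## 5. Conclusions

We have shown that the LQR return does not need to inherit its density from the disturbance. If the gain is not deadbeat, the interactions between distant disturbances produce a smooth density for every discount factor close to one. In this regime, the geometric truncation bound and the smoothness of CVaR hold even for discrete noise.

We have found the exact threshold for absolute continuity only in the scalar family of Theorem 4, and even there the critical value $\gamma=1/2$ is undecided. It remains open whether, for general non-deadbeat gains and finitely supported noise, the threshold is determined by the entropy of the disturbance.
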